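# A Short Proof of the Convergence Rate of Highly Adaptive Ridge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the dimension-free convergence rate of the highly adaptive ridge (HAR) estimator of Schuler, Wang, Hagemeister and van der Laan. Sorting the knots splits the HAR design matrix into a low-rank part and a sparse part, and one symmetrization turns this split into the rate. The proof needs no entropy bound, chaining, peeling or Donsker theorem. It also removes the density condition on the covariates and improves the rate from $n^{-1/3}(\log n)^{2(p-1)/3}$ to $n^{-1/3}(\log n)^{(p-1)/3}$.

## 1. Introduction

Nonparametric regression usually becomes much slower as the number $p$ of covariates grows. Highly adaptive ridge, a ridge regression on step functions with knots at the data, largely escapes this effect. Schuler et al. [13, Theorem 1] prove that its $\mathscr L_2$ error is $O_{\mathbb P}(n^{-1/3}(\log n)^{2(p-1)/3})$ when the truth has square-integrable sectional derivatives. Their proof places the estimator in a ball of functions of bounded sectional variation and imports a bound on the bracketing entropy of that ball [3, 5].

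In this note we prove their theorem directly from the design matrix. The argument is self-contained, covers the same losses, convex or not, and reaches a sharper conclusion under fewer assumptions.

We first recall the estimator and the function classes. We then state the matrix decomposition and the rate, and compare the argument with earlier ones. All proofs are in the appendix.

### 1.1. Notation and Preliminaries

The data $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, are independent draws from a distribution $\mathbb P$ on $[0,1]^p\times\mathbb R$. We write $\mathbb X$ for the law of the covariates, $\mathbb P_n$ for the empirical measure, and $\mathbb Ph=\int h\,\mathrm d\mathbb P$, where a random $h$ is held fixed. The symbols $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ denote the $\mathscr L_2(\mathbb P)$, Euclidean and Frobenius norms.

A *section* is a set $s\subseteq\{1,\dots,p\}$, and $x_s=(x_j)_{j\in s}$. Inequalities between vectors hold coordinatewise, and they hold vacuously for $s=\emptyset$. A loss $\ell$ assigns to each predictor $g$ a function $\ell(g)$ of $z=(x,y)$. The *truth* $f$ minimizes $\mathbb P\ell(g)$.

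## 2. Method

The HAR basis is the vector $H(x)$ of the $n2^p$ indicators
$$
h_{i,s}(x)=1(0<X_{i,s}\le x_s),\qquad 1\le i\le n,\quad s\subseteq\{1,\dots,p\}.
$$
For a constant $M>0$, the HAR estimate is any measurable choice of
$$
\hat f_n\in\operatorname*{arg\,min}_{g\in\mathscr F_n}\mathbb P_n\ell(g),
\qquad
\mathscr F_n=\{H^\top\beta:\|\beta\|_2^2\le M^2/n\}.
$$
In [13], the model $\mathscr F_n$ is denoted $\mathscr K(\mathbb X_n)[M]$.

## 3. Theory

### 3.1. HAR Functions

Let $\mathscr M[B]$ be the set of functions $g(x)=\nu\{[0,x]\}$, where $\nu$ is a signed Borel measure on $[0,1]^p$ of total variation at most $B$. These are exactly the right-continuous functions with sectional variation norm at most $B$ [1, Theorem 3]. Each satisfies $|g|\le B$. We need this class only to state the conditions on the loss.

The $s$-face of the cube consists of the points whose positive coordinates are exactly those in $s$. A function $f$ is in the HAR class $\mathscr K(\mathbb X)$ if, on each $s$-face, its measure has a square-integrable density $\phi_s$ with respect to the law of $X_s$. These densities are the *sectional derivatives*, with $\phi_\emptyset=f(0)$. Extend them by zero off their faces and put $\Phi(x)=\big(\sum_s\phi_s(x_s)^2\big)^{1/2}$. The definitions of the class and its norm then read
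$$
f(x)=\mathbb E\sum_s1(0<X_s\le x_s)\,\phi_s(X_s),
\qquad
\|f\|_{\mathscr K(\mathbb X)}^2=\mathbb P\Phi^2 .
\tag{1}
$$

### 3.2. The Design Matrix

The following deterministic fact takes the place of the entropy bound.

**Proposition 1.** *Let $L,t$ be positive integers and $Q=2^pL^{p-1}$. Build the HAR basis from any $N<2^L$ points of $[0,1]^p$, and let the rows of a matrix $A$ be the values of this basis at any finite list of points. Then $A=U+S$, where $\operatorname{rank}U\le1+QN/t$ and $S$ is a zero-one matrix with at most $Qt$ ones in each row.*

See Appendix A.3 for the proof. When $p=1$, the knots below a given point form an initial segment of the sorted knots. Such a segment consists of whole blocks of $t$ consecutive knots and fewer than $t$ leftovers. The blocks give $U$ and the leftovers give $S$. Each further coordinate costs a factor $L$.

### 3.3. Convergence Rate

We use the loss condition of [13, Theorem 1].

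**Assumption 1.** For every $B>0$ there are constants $\Lambda,a,b>0$ such that, for all $g,g'\in\mathscr M[B]$ and all $z=(x,y)$ in the support of $\mathbb P$,
$$
|\ell(g)(z)-\ell(g')(z)|\le\Lambda|g(x)-g'(x)|,
\tag{2}
$$
$$
a\|g-f\|^2\le\mathbb P[\ell(g)-\ell(f)]\le b\|g-f\|^2.
\tag{3}
$$

**Theorem 1.** *Suppose that Assumption 1 holds and that $f\in\mathscr K(\mathbb X)$ has $\|f\|_{\mathscr K(\mathbb X)}\le M-\varepsilon$ for some $\varepsilon>0$. Then, whatever the covariate distribution,*
$$
\|\hat f_n-f\|=O_{\mathbb P}\big(n^{-1/3}(\log n)^{(p-1)/3}\big).
$$

See Appendix A.5 for the proof. This contains Theorem 1 of [13], which has twice the exponent on the logarithm and also requires $\mathbb X$ to have a bounded density with respect to a product of probability measures.

The rate comes from balancing the two parts of Proposition 1, with $L$ of order $\log n$. The low-rank part contributes order $Q/t$ to the squared error, and the sparse part contributes order $\sqrt{Qt}/n$. Both equal $(Q/n)^{2/3}$ at $t=(Qn^2)^{1/3}$.

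One extra truncation makes the result uniform in $\mathbb P$, which [13] leaves as future work. This step is not needed for Theorem 1.

**Theorem 2.** *Under the conditions of Theorem 1, for every $n\ge2$,*
$$
\mathbb E\|\hat f_n-f\|^2\le C\,n^{-2/3}(\log n)^{2(p-1)/3}.
$$
*The constant $C$ depends only on $p$, $M$, $\varepsilon$ and the constants of Assumption 1 at $B=2^{(p+1)/2}M$.*

This is also proved in Appendix A.5.

#### Comparison to Earlier Proofs

The proof in [13] starts from the bracketing bound of Bibaut and van der Laan [3], which rests on work of Gao [5]. It transfers that bound to product measures, then applies a bracketing maximal inequality and the rate theorem for M-estimators. A Donsker theorem controls an oracle approximation in the supremum norm. We keep that oracle, but need only its pointwise variance, and we use none of the other steps.

García Meixide et al. [6] treat principal component versions of HAR under squared error loss and stronger density assumptions. Their Theorem 3.3 reduces the rate to a supremum with a negative quadratic term, as we do in (7). They bound that supremum by bracketing entropy and peeling. They also compute the singular values of the centered design for $p=1$, which they use to control truncation bias.

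#### Relation to Existing Techniques

Our tools are classical. Lemma A.1 is Bentley's multidimensional divide-and-conquer, or range tree, construction [2], with blocks of fixed length at the last stage. For $p=1$, the tradeoff between rank and sparsity is the rigidity of the triangular matrix, determined by Pudlák and Vavřín [12].

Localization by a negative quadratic term is the offset Rademacher method of Liang, Rakhlin and Sridharan [8]. Enlarging a data-dependent class to one that is symmetric in a pooled sample is also a known device; see Foster et al. [4]. Lemma A.2 is the contraction principle of Ledoux and Talagrand [7] in the form of Meir and Zhang [10]. Splitting a Rademacher sum into a low-dimensional part and a remainder is standard for kernel classes [11]. Our contribution is to apply the range tree decomposition to the HAR design, so that these tools suffice.

#### Comparison to Mixed Sobolev Rates

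For uniform covariates, $\mathscr K(\mathbb X)$ is the first-order mixed Sobolev space with an equivalent norm [13]. Liu, Li and Li [9, Theorem 3] give a minimax lower bound of order $n^{-2/3}(\log n)^{2(p-1)/3}$ for the mean squared error over balls of that space. This is the order in Theorem 2. Their sub-Gaussian model allows unbounded outcomes, for which squared error loss violates (2), so the two results do not concern exactly the same model.

## 4. Discussion

The argument is short because it keeps the Euclidean constraint on the coefficients. A supremum over a Euclidean ball is bounded by the Cauchy–Schwarz inequality, and only second moments remain to be computed. No density condition arises because Proposition 1 depends only on the ordering of the knots in each coordinate. Like Theorem 1 of [13], our results concern the constrained estimator with a fixed $M$. We do not treat the penalized or cross-validated versions.

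## Appendix A. Proofs of the Rate Results

We exhibit a member of $\mathscr F_n$ close to $f$, decompose the design matrix, and use the decomposition to compare empirical and true risks over $\mathscr F_n$. The theorems follow from that comparison.

### A.1. Loss Assumptions

Fix $B=2^{(p+1)/2}M$ and the corresponding constants $\Lambda,a,b$. Each HAR basis function is either zero or the distribution function of a unit point mass. So, for a basis built from at most $2n$ points, a linear combination with $\|\beta\|_2^2\le M^2/n$ has a measure of total variation at most
$$
\|\beta\|_1\le\sqrt{2n\,2^p}\,\|\beta\|_2\le B.
$$
The measure of $f$ has total variation $\mathbb E\sum_s|\phi_s(X_s)|\le2^{p/2}\,\mathbb P\Phi\le B$. Hence (2) and (3) apply to all these functions.

We discard the null event that an observation lies outside the support of $\mathbb P$. The random suprema below are measurable, because their arguments are continuous in the finite-dimensional vector $\beta$.

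### A.2. Oracle Approximation

Following [13], let $f_n=H^\top\gamma$ with $\gamma_{i,s}=\phi_s(X_{i,s})/n$. Thus
$$
f_n(x)=\frac1n\sum_{i=1}^n\xi_i(x),
\qquad
\xi_i(x)=\sum_sh_{i,s}(x)\,\phi_s(X_{i,s}).
$$
For fixed $x$, the $\xi_i(x)$ are IID with mean $f(x)$ by (1), and $|\xi_i(x)|\le2^{p/2}\Phi(X_i)$. Integrating the variance of $f_n(x)$ against $\mathbb X$ gives
$$
\mathbb E\|f_n-f\|^2\le2^pM^2/n.
\tag{4}
$$
By the law of large numbers, $n\|\gamma\|_2^2=\mathbb P_n\Phi^2\to\mathbb P\Phi^2<M^2$ in probability. So $f_n\in\mathscr F_n$ with probability tending to one.

### A.3. Proof of Proposition 1

**Lemma A.1.** *Let $L,t,q$ be positive integers, and let $(u_i)_{i\in I}$ be points of $\mathbb R^q$, not necessarily distinct, with $|I|<2^L$. There is a family of at most $L^{q-1}|I|/t$ subsets of $I$, called blocks, with the following property. For every $x\in\mathbb R^q$, the set $\{i\in I:u_i\le x\}$ is a disjoint union of blocks and at most $L^{q-1}t$ leftover indices.*

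*Proof.* Number $I$ as $1,\dots,|I|$ in nondecreasing order of the last coordinate. The indices with $u_{i,q}\le x_q$ then form an initial segment $\{1,\dots,r\}$, possibly empty. For $q=1$, take the $\lfloor|I|/t\rfloor$ blocks $\{1,\dots,t\},\{t+1,\dots,2t\},\dots$.

For $q>1$ we use induction. Call a subset of $I$ a *run* if it has the form $\{k2^l+1,\dots,(k+1)2^l\}$ with integers $k\ge0$ and $0\le l<L$. Runs of equal length are disjoint, so the sizes of all runs sum to at most $L|I|$. Apply the induction hypothesis to the first $q-1$ coordinates within each run, and collect the resulting blocks. There are at most $L^{q-2}\cdot L|I|/t$ of them.

The binary expansion of $r$, read from the largest power down, partitions $\{1,\dots,r\}$ into at most $L$ runs. Within each of these runs, the condition $u_i\le x$ involves only the first $q-1$ coordinates. So each contributes disjoint blocks and at most $L^{q-2}t$ leftovers. ∎

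*Proof of Proposition 1.* For each nonempty $s$, apply the lemma with $q=|s|$ to the $s$-subvectors of those knots whose coordinates in $s$ are all positive. The other knots give zero columns in section $s$. For $s=\emptyset$, use a single block containing all $N$ indices.

Every row of $A$ is now a sum of indicator vectors of blocks, plus the indicator vector of at most $Qt$ leftovers. Put the first part in $U$ and the second in $S$. The rows of $U$ lie in the span of the block indicators, and there are at most $1+QN/t$ of these. ∎

### A.4. Symmetrization

Let $\sigma=(\sigma_1,\dots,\sigma_n)$ be independent uniform signs, independent of everything else. We include the proof of the contraction principle [7, 10] for completeness.

**Lemma A.2.** *Let $w,u_1,\dots,u_n,v_1,\dots,v_n$ be bounded real functions on a nonempty set, with $|u_i(g)-u_i(g')|\le|v_i(g)-v_i(g')|$ for all $i,g,g'$. Then*
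$$
\mathbb E\sup_g\Big\{w(g)+\sum_i\sigma_iu_i(g)\Big\}\le\mathbb E\sup_g\Big\{w(g)+\sum_i\sigma_iv_i(g)\Big\}.
$$

*Proof.* For $n=1$, twice the left side is
$$
\sup_{g,g'}\{w(g)+w(g')+u_1(g)-u_1(g')\}=\sup_{g,g'}\{w(g)+w(g')+|u_1(g)-u_1(g')|\},
$$
which does not decrease when $v_1$ replaces $u_1$. In general, replace one $u_i$ at a time, conditioning on the other signs and absorbing their terms into $w$. ∎

Write $\ell_g=\ell(g)-\ell(f)$ and $d_g=g-f$, and define
$$
\Delta_\pm=\sup_{g\in\mathscr F_n\cup\{f\}}\Big\{\pm(\mathbb P-\mathbb P_n)\ell_g-\frac a2\,\mathbb Pd_g^2\Big\}.
$$
Taking $g=f$ shows that $\Delta_\pm\ge0$. From now on, set $L=\lfloor\log_2n\rfloor+2$, so that $2n<2^L$. Also set $Q=2^pL^{p-1}$ and $\kappa=\Lambda+aB$.

**Lemma A.3.** *For either sign, $\mathbb E\Delta_\pm\le(8\kappa^2/a+3\kappa M)\,(Q/n)^{2/3}$.*

*Proof.* **Step 1: Reduction to random signs.** Draw an independent second sample $Z_1',\dots,Z_n'$ from $\mathbb P$, with empirical measure $\mathbb P_n'$. Let $\tilde H$ be the HAR basis built from all $2n$ covariate points, and let
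$$
\mathscr G=\{\tilde H^\top\beta:\|\beta\|_2^2\le M^2/n\}\cup\{f\}.
$$
Then $\mathscr F_n\cup\{f\}\subseteq\mathscr G\subseteq\mathscr M[B]$. With $\psi_g=\pm\ell_g-\frac a4d_g^2$, we have the identity
$$
\pm(\mathbb P_n'-\mathbb P_n)\ell_g-\frac a2\,\mathbb P_n'd_g^2
=(\mathbb P_n'-\mathbb P_n)\psi_g-\frac a4(\mathbb P_n'+\mathbb P_n)d_g^2 .
$$
Given the first sample and $g\in\mathscr F_n\cup\{f\}$, the conditional mean of the left side is the expression in the definition of $\Delta_\pm$. So $\mathbb E\Delta_\pm$ is at most the expected supremum of the right side over $\mathscr G$.

Exchanging $Z_i$ and $Z_i'$ for any set of indices leaves $\mathscr G$, $\mathbb P_n'+\mathbb P_n$ and the joint law of the samples unchanged. Therefore
$$
\begin{aligned}
\mathbb E\Delta_\pm
&\le\frac1n\,\mathbb E\sup_{g\in\mathscr G}\sum_i\Big\{\sigma_i\big(\psi_g(Z_i')-\psi_g(Z_i)\big)-\frac a4\big(d_g(X_i')^2+d_g(X_i)^2\big)\Big\}\\
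&\le\frac2n\,\mathbb E\sup_{g\in\mathscr G}\sum_i\Big\{\sigma_i\psi_g(Z_i)-\frac a4d_g(X_i)^2\Big\}\\
&\le\frac2n\,\mathbb E\sup_{g\in\mathscr G}\sum_i\Big\{\kappa\,\sigma_id_g(X_i)-\frac a4d_g(X_i)^2\Big\}.
\end{aligned}
\tag{5}
$$
The second line takes separate suprema of the primed and unprimed terms, which have the same expectation by symmetry. The third line is Lemma A.2, applied given both samples. Its hypothesis $|\psi_g-\psi_{g'}|\le\kappa|d_g-d_{g'}|$ follows from (2) and $|d_g+d_{g'}|\le4B$.

**Step 2: Projection.** Condition on both samples, and let $A$ have the rows $\tilde H(X_i)^\top$, $i\le n$. For any positive integer $t$, Proposition 1 with $N=2n$ gives $A=U+S$ with $\|S\|_F^2\le nQt$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the columns of $U$ and the vector $(f(X_i))_{i\le n}$. Its rank is at most $2+2nQ/t$.

For $g=\tilde H^\top\beta$ with $\|\beta\|_2\le M/\sqrt n$, the vector $v=(d_g(X_i))_{i\le n}$ satisfies $(I-\Pi)v=(I-\Pi)S\beta$. Hence
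$$
\begin{aligned}
\kappa\,\sigma^\top v-\frac a4\|v\|_2^2
&=\Big\{\kappa(\Pi\sigma)^\top v-\frac a4\|v\|_2^2\Big\}+\kappa\,\sigma^\top(I-\Pi)S\beta\\
&\le\frac{\kappa^2}a\|\Pi\sigma\|_2^2+\frac{\kappa M}{\sqrt n}\,\|S^\top(I-\Pi)\sigma\|_2,
\end{aligned}
\tag{6}
$$
by completing the square and by Cauchy–Schwarz. The last bound does not depend on $g$. It also holds for $g=f$, where $v=0$.

Since $\sigma$ has identity covariance,
$$
\mathbb E_\sigma\|\Pi\sigma\|_2^2=\operatorname{rank}\Pi,
\qquad
\mathbb E_\sigma\|S^\top(I-\Pi)\sigma\|_2^2=\|(I-\Pi)S\|_F^2\le nQt.
$$
Combining these with (5), (6) and Jensen's inequality gives
$$
\mathbb E\Delta_\pm\le\frac{4\kappa^2}a\Big(\frac1n+\frac Qt\Big)+2\kappa M\,\frac{\sqrt{Qt}}n .
$$
Take $t=\lceil(Qn^2)^{1/3}\rceil\le2(Qn^2)^{1/3}$. Then $1/n$ and $Q/t$ are at most $(Q/n)^{2/3}$, and $\sqrt{Qt}/n\le\sqrt2\,(Q/n)^{2/3}$. ∎

### A.5. Proofs of Theorems 1 and 2

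*Proof of Theorem 1.* For every $g\in\mathscr F_n$, the bounds (3) and the definitions of $\Delta_\pm$ and $\hat f_n$ give
$$
\frac a2\|\hat f_n-f\|^2-\Delta_+
\;\le\;\mathbb P_n\ell_{\hat f_n}
\;\le\;\mathbb P_n\ell_g
\;\le\;\Big(b+\frac a2\Big)\|g-f\|^2+\Delta_- .
\tag{7}
$$
By Appendix A.2, we may take $g=f_n$ with probability tending to one. By (4), Lemma A.3 and Markov's inequality, the nonnegative variables $\|f_n-f\|^2$, $\Delta_+$ and $\Delta_-$ are all $O_{\mathbb P}((Q/n)^{2/3})$. Hence so is $\|\hat f_n-f\|^2$. Since $Q=O((\log n)^{p-1})$, the theorem follows. ∎

*Proof of Theorem 2.* Let $T_i=1(\Phi(X_i)\le n^{1/3})$. Replace the oracle by $\tilde f_n=n^{-1}\sum_iT_i\xi_i$, whose coefficients are $\tilde\gamma_{i,s}=T_i\gamma_{i,s}$. At every $x$, its variance is at most $2^pM^2/n$ and its absolute bias is at most
$$
2^{p/2}\,\mathbb P\big[\Phi\,1(\Phi>n^{1/3})\big]\le2^{p/2}M^2n^{-1/3}.
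$$
So $\mathbb E\|\tilde f_n-f\|^2\le2^p(M^2+M^4)\,n^{-2/3}$.

The quantity $n\|\tilde\gamma\|_2^2$ is the average of the IID variables $T_i\Phi(X_i)^2\in[0,n^{2/3}]$. Their mean is at most $(M-\varepsilon)^2\le M^2-M\varepsilon$, and their variance is at most $n^{2/3}M^2$. Bernstein's inequality states that an average of $n$ IID variables in $[0,w]$ with variance at most $v$ exceeds its mean by $\delta$ with probability at most $\exp\{-n\delta^2/(2v+2w\delta/3)\}$. With $\delta=M\varepsilon\le M^2$, it shows that $\tilde f_n\notin\mathscr F_n$ has probability at most $\exp(-3\varepsilon^2n^{1/3}/8)$.

When $\tilde f_n\in\mathscr F_n$, use (7) with $g=\tilde f_n$. Otherwise use $\|\hat f_n-f\|\le2B$. This gives
$$
\mathbb E\|\hat f_n-f\|^2
\le\frac2a\,\mathbb E[\Delta_++\Delta_-]
+\Big(1+\frac{2b}a\Big)2^p(M^2+M^4)\,n^{-2/3}
+4B^2e^{-3\varepsilon^2n^{1/3}/8}.
$$
Lemma A.3 bounds the first term by the required order. The other two are at most $n^{-2/3}$ times a constant that depends only on $p,M,\varepsilon,a,b$. ∎
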